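# On Greedy Team Selection with Independent Performances

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study greedy hiring when the utility of a team is the expected value of a function of independent, non-negative individual performances. For general monotone submodular utilities, $k$ greedy hires attain a fraction $1-1/e$ of the utility of the best team of size $k$, and about $k\log(1/\epsilon)$ hires may be needed to attain a fraction $1-\epsilon$. We show that if marginal utilities satisfy a log-supermodularity condition, then $k$ hires attain a fraction $0.745$, and $\lceil k(1+\log\log(e/\epsilon))\rceil$ hires attain a fraction $1-\epsilon$. The condition holds for best-shot production, for submodular constant elasticity of substitution production, and for any increasing concave function of total production with a log-convex derivative. Under the same condition and a linear hiring cost, the guarantee for profit improves from $1-\log(a)/(a-1)$ to $1-(1+o(1))\log\log(a)/a$ as $a\to\infty$, where $a$ is the ratio of utility to cost of an optimal team. Both double logarithms are tight for best-shot production, including their leading constants. For top-$m$ production, we prove the same bound on the number of hires up to a factor $O(m)$. The constant $0.745$ is that of the i.i.d. prophet inequality. It is exact for best-shot production if additional applicants may arrive during hiring. For a fixed pool, the exact constant lies between $0.745$ and $0.84$.

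**Keywords:** Team Performance, Greedy Algorithm, Submodular Functions, Profit Maximization, Prophet Inequalities

## 1 Introduction

A simple way to build a team is to hire, at each step, the applicant who adds the most to those already hired. This rule produces a single hiring order, which does not depend on the eventual team size or on the cost of a team of that size.

Vojnović and Yun [VY16] analysed this rule for maximizing profit, defined as a monotone submodular utility minus a convex cost of the team size. They also studied a *stochastic model of team production*, in which the utility is the expected value of a production function of independent performances. They used the stochastic model to analyse test scores, while their guarantee for the greedy algorithm uses only monotonicity and submodularity. They noted, following [KR15], that the greedy algorithm is optimal for best-shot production with weighted Bernoulli performances.

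This suggests a question that connects the two parts of their paper. *Does independence of performances make greedy hiring better for arbitrary performance distributions, and by how much?*

The answer depends on the production function. For some concave functions of total production, independence does not help at all. For the other submodular production functions in the catalogue of [VY16], the shortfall of the greedy team decays doubly exponentially in the number of hires.

**Summary of Main Contributions** For $b>0$, let

$$I(b)=\int_0^1\frac{dw}{b+w-w\log w}.$$

This function decreases from $\infty$ to $0$. Define the increasing function $\kappa$ by $\kappa(0)=0$ and

$$\kappa(I(b))=\frac1{1+b}.$$

We identify a condition (L) on marginal utilities under which $t$ greedy hires attain a fraction $\kappa(t/k)$ of the utility of any team of size $k$ (Theorem 1). This is strictly larger than the classical fraction $1-e^{-t/k}$, and $\kappa(1)\approx0.745$. It improves the profit guarantee of [VY16] for every value of their parameter $a$ (Theorem 2).

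The reason is as follows. If a greedy hire would still be useful next to the optimal team, then the classical analysis has slack. If not, condition (L) forces that hire to reduce the *product* of the marginal utilities of the unhired optimal members. The proof tracks this product.

Top-$m$ production does not satisfy (L) in general. We show by a separate argument that $O(mk(1+\log\log(e/\epsilon)))$ hires suffice for it (Theorem 3).

We give two lower bounds for best-shot production. The whole function $\kappa$ is exact if applicants may join the pool during hiring and the benchmark team comes from the initial pool (Theorem 4). For a fixed pool, the double logarithms and their leading constants are exact (Theorem 5 and Corollary 2).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the guarantees, Section 5 studies their tightness, and Section 6 concludes. The remaining proofs are in the appendices.

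## 2 Related Work

The bound $1-e^{-t/k}$ for monotone submodular functions goes back to [NWF78]. For profit maximization, [FIMN13] proved the ratio $1-\log(a)/(a-1)$ for linear costs, and [VY16] treated convex costs. Better bounds for the greedy algorithm are known under bounded curvature [CC84], under sharpness [PST20], and for random coverage instances [BCS26]. Our bounds involve no numerical parameter of the distributions and cover utilities of curvature one. Our starting inequality (2) is the one underlying the curvature analysis of [CC84].

The stochastic model was introduced in [KR15], and test scores for it were developed in [VY16] and [SVY21]. For best-shot production under a cardinality constraint, polynomial-time approximation schemes were given in [CHL+16], [MNPR20] and [SS21]. For top-$m$ production, see [SS21] and [Liu26]. These schemes obtain better ratios at a given team size using different algorithms. Our subject is the greedy order, for which we know of no earlier worst-case guarantee for these production functions beyond the general submodular one.

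The integral $I$ comes from optimal stopping. The constant $\kappa(1)$ was identified in work of Hill and Kertz [HK82, Ker86], and [CFH+17] proved that it is the exact constant of the i.i.d. prophet inequality. Brustle, Correa, Dütting and Verdugo [BCDV22] showed that $I(b)$ governs how many more i.i.d. samples a stopping rule needs to come within a factor $1+b$ of a prophet, and that it grows doubly logarithmically. These stopping guarantees are a special case of Theorem 1, as explained in Section 5.1, and Theorem 4 adapts the extremal distributions from this literature. Theorem 1 also has to handle benchmark members that are non-identical and that leave the pool when hired, and utilities other than an expected maximum.

**Table 1: Guarantees of the greedy algorithm.**

| Utility | Ratio after $k$ hires | Hires for ratio $1-\epsilon$ | Profit ratio, linear cost |
|---|---|---|---|
| monotone submodular [NWF78, FIMN13] | $1-1/e$ | $k\log\frac1\epsilon$ | $1-\frac{\log a}{a-1}$ |
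| with condition (L) | $0.745$ | $k(1+\log\log\frac e\epsilon)$ | $1-\frac{1+\log\log(ea)}{a-1}$ |
| top-$m$ | $1-1/e$ | $O(mk(1+\log\log\frac e\epsilon))$ | $1-\frac{O(m(1+\log\log(ea)))}{a-1}$ |

## 3 Team Selection Problem and Production Functions

**Team Selection Problem** Let $N$ be a set of $n$ individuals, and let $u:2^N\to\mathbf R_+$ be monotone and submodular with $u(\emptyset)=0$. Write

$$u(i\mid A)=u(A\cup\{i\})-u(A),\qquad u_k=\max_{|S|\le k}u(S).$$

The profit of a team is $p(S)=u(S)-c(|S|)$, where $c$ is non-decreasing and convex with $c(0)=0$. Let $p^*$, $u^*$ and $c^*$ be the profit, utility and cost of a profit-maximizing team. When $p^*,c^*>0$, let $a=u^*/c^*>1$. Logarithms are natural unless a base is shown.

**Stochastic Model of Team Production** The performances $X_i\ge0$ are independent, with distribution functions $F_i$. The utility is $u(S)=\mathbf E[f(X_S)]$, which we assume is finite. The catalogue of [VY16] consists of the following production functions.

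1. *Total production:* $g(\sum_{i\in S}x_i)$, with $g$ continuous, non-decreasing and concave, and $g(0)=0$.
2. *Best-shot:* $\max_{i\in S}x_i$.
3. *Top-$m$:* the sum of the $m$ largest performances, or of all of them if $|S|<m$.
4. *Constant elasticity of substitution (CES):* $(\sum_{i\in S}x_i^p)^{1/p}$, with $p\ge1$.
5. *Success probability:* $1-\prod_{i\in S}(1-g(x_i))$, with $g$ taking values in $[0,1]$.

**A Condition on Marginal Utilities** Each additional colleague reduces the marginal utility of an individual by some factor. We require that several colleagues together leave at least the product of these factors.

**(L)** For all disjoint $A,R\subseteq N$ and every $h\notin A\cup R$ with $u(h\mid A)>0$,

$$\frac{u(h\mid A\cup R)}{u(h\mid A)}\ \ge\ \prod_{i\in R}\frac{u(h\mid A\cup\{i\})}{u(h\mid A)}.$$

When marginal utilities are positive, this says that $A\mapsto\log u(h\mid A)$ is supermodular.

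**Proposition 1** *For arbitrary independent performances, condition (L) holds for best-shot, CES and success-probability production. It also holds for total production whenever $g'$ exists and is positive and log-convex on $(0,\infty)$.*

The proof is in Appendix A. For smooth $g$, log-convexity of $g'$ means that $-g''/g'$ is non-increasing. This is the standard assumption of non-increasing absolute risk aversion [Pra64]. Examples are $x^\alpha$ for $0<\alpha\le1$, $\log(1+x)$, $x/(1+x)$ and $1-e^{-x}$.

Some assumption beyond concavity is necessary. Take $g(x)=\min\{x,1\}$ and $k$ individuals with constant performance $1/k$, so that $u_k=1$. Add many individuals with Bernoulli performances of mean $1/k$. As long as only Bernoulli individuals have been hired, the two types have equal marginal utility. Hence $t$ greedy hires may yield only $1-(1-1/k)^t$, which is the worst case for general submodular functions.

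## 4 Greedy Algorithm and its Approximation Guarantees

Consider a sequence of distinct hires $i_1,i_2,\ldots$. Let $S_j=\{i_1,\ldots,i_j\}$ and $\delta_j=u(i_j\mid S_{j-1})$. The greedy algorithm chooses $i_j$ to maximize $\delta_j$, and we put $S_j=N$ for $j>n$. More generally, we call a sequence *greedy against* a team $B$ if

$$\delta_j\ge u(i\mid S_{j-1})\quad\text{for every }j\text{ and every }i\in B\setminus S_{j-1}.$$

The sequence of the greedy algorithm is greedy against every team. For an integer $t\ge0$ and $\alpha\in[0,1)$, let $\bar u(t+\alpha)=u(S_t)+\alpha\delta_{t+1}$.

### 4.1 Utility of Production

**Theorem 1** *Suppose that $u$ satisfies (L), and that a sequence of hires is greedy against a team $B$ of size $k\ge1$. Then, for every real $x\ge0$ up to the length of the sequence,*

$$\bar u(x)\ge\kappa(x/k)\,u(B).$$

*In particular, the greedy algorithm satisfies $u(S_t)\ge\kappa(t/k)\,u_k$ for all $t$ and $k$.*

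We first define a potential function. Fix $b>0$ and let $D(w)=b+w-w\log w$. This function is concave on $[0,1]$ and increases from $b$ to $1+b$. Define $y(s)$ for $0\le s\le I(b)$ by

$$s=\int_{y(s)}^1\frac{dw}{D(w)},$$

and put $y(s)=0$ for $s>I(b)$. Then $y$ is Lipschitz, $y(0)=1$, $y(I(b))=0$, and $y'=-D(y)$ on $(0,I(b))$. For $\nu\ge1$ and $d\ge0$, let

$$\Phi(\nu,d)=\nu\,y(d/\nu)\ge0.$$

**Lemma 1** *For all $\nu\ge1$, $d\ge0$ and $\xi\in(0,1]$:*

1. $\Phi(\nu,d)\ge\nu-(1+b)d$;
2. $\Phi(\nu,d+1)\ge\xi\,\Phi(\nu,d)-b-\xi^\nu$;
3. $\Phi(\nu+1,d+1)\ge\Phi(\nu,d)-b$.

**Proof** Claim 1 follows from $y'\ge-(1+b)$.

For Claim 2, let $\lambda=-\nu\log\xi\ge0$. The maximum of $w-w\log w-\lambda w$ is $e^{-\lambda}=\xi^\nu$. Hence $y'\ge-\lambda y-(b+\xi^\nu)$ almost everywhere, including where $y=0$. Multiplying by $e^{\lambda s}$ and integrating over $[d/\nu,(d+1)/\nu]$ gives

$$y\Big(\frac{d+1}{\nu}\Big)\ge\xi\,y\Big(\frac d\nu\Big)-\frac{b+\xi^\nu}{\nu}.$$

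For Claim 3, note that $D(w)/w$ is decreasing. So for $s<I(b)$ and $y=y(s)$,

$$sD(y)=\int_y^1\frac{D(y)}{D(w)}\,dw\ge\int_y^1\frac yw\,dw=-y\log y.\tag{1}$$

If $d=\nu$, the claim is immediate. Otherwise, $s=(d+\theta)/(\nu+\theta)$ is strictly monotone in $\theta$. For all but at most one $\theta\in(0,1)$,

$$\frac{d}{d\theta}\Phi(\nu+\theta,d+\theta)=y(s)+(1-s)y'(s).$$

This is zero if $s>I(b)$. If $s<I(b)$, it equals $y-D(y)+sD(y)$, which is at least $-b$ by (1). Integrating over $\theta\in[0,1]$ proves the claim. ∎

**Proof of Theorem 1** Let $x=t+\alpha>0$, with $t$ an integer and $\alpha\in[0,1)$. Choose $b$ such that $x=kI(b)$. We must show that $u(B)\le(1+b)\bar u(x)$.

Let $R_j=B\setminus S_j$ and $k_j=|R_j|$. Call step $j$ *outside* if $i_j\notin B$, and *inside* otherwise. We expand $u(B\cup S_t)$ by adding the hires to $B$ one at a time, and bound it from above by submodularity. This gives

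$$u(B)-u(S_t)\le\sum_{i\in R_t}u(i\mid S_t)-\sum_{\text{outside }j\le t}u(i_j\mid B\cup S_{j-1}).\tag{2}$$

If the first sum is zero, we are done. Otherwise, let $\tau=\max_{i\in R_t}u(i\mid S_t)>0$. Every hire $j\le t+1$ has $\delta_j\ge\tau$.

For $0\le j\le t$ and $i\in R_j$, define

$$r_{i,j}=\max\{u(i\mid S_j),\tau\},\qquad e_{i,j}=r_{i,j}-u(i\mid S_j),\qquad \gamma_j=\Big(\prod_{i\in R_j}r_{i,j}\Big)^{1/k_j}.$$

As $j$ grows, $r_{i,j}$ is non-increasing and $e_{i,j}$ is non-decreasing. If $i$ is hired at a step $l\le t$, then $u(i\mid S_j)\ge\delta_l\ge\tau$ for all $j<l$. Thus $e_{i,j}=0$ unless $i\in R_t$. We also have

$$r_{i,j-1}\le\delta_j,\qquad\gamma_{j-1}\le\delta_j,\qquad\gamma_t=\tau.$$

*Step 1: applying condition (L).* Let $j\le t$ be an outside step, so that $R_j=R_{j-1}$. For $i\in R_j$, computing $u(S_j\cup\{i\})$ in two orders gives

$$u(i_j\mid S_{j-1}\cup\{i\})=\delta_j-\big(u(i\mid S_{j-1})-u(i\mid S_j)\big)=\delta_j(v_i-d_i),$$

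where

$$v_i=1-\frac{r_{i,j-1}-r_{i,j}}{\delta_j},\qquad d_i=\frac{e_{i,j}-e_{i,j-1}}{\delta_j}.$$

We have $0\le d_i\le v_i\le1$, and so $\prod_i(v_i-d_i)\ge\prod_iv_i-\sum_id_i$. Since $\delta_j\ge r_{i,j-1}$, we also have $v_i\ge r_{i,j}/r_{i,j-1}$. Condition (L) now yields

$$u(i_j\mid B\cup S_{j-1})\ge\delta_j\Big(\frac{\gamma_j}{\gamma_{j-1}}\Big)^{k_j}-\sum_{i\in R_t}(e_{i,j}-e_{i,j-1}).$$

Put $z_j=(\gamma_j/\gamma_{j-1})^{k_j}$ for outside steps and $z_j=0$ for inside steps. For each $i\in R_t$, the increments of $e_{i,j}$ sum to at most $e_{i,t}=\tau-u(i\mid S_t)$. Substituting into (2), we obtain

$$u(B)-u(S_t)\le k_t\tau-\sum_{j=1}^tz_j\delta_j.\tag{3}$$

*Step 2: backward induction.* Define

$$E_j=k_t\tau-(1+b)\alpha\tau-\sum_{l=j+1}^t(b+z_l)\delta_l.$$

Since $\bar u(x)\ge\sum_{j\le t}\delta_j+\alpha\tau$, inequality (3) gives $u(B)-(1+b)\bar u(x)\le E_0$. We show that

$$E_j\le\gamma_j\,\Phi(k_j,x-j),\qquad j=t,t-1,\ldots,0.\tag{4}$$

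For $j=t$, this is Claim 1 of Lemma 1. Suppose that (4) holds for some $j\ge1$, and put $d=x-j$.

If step $j$ is outside, then $k_{j-1}=k_j$ and $\xi=\gamma_j/\gamma_{j-1}\in(0,1]$. Using $\delta_j\ge\gamma_{j-1}$ and Claim 2,

$$E_{j-1}=E_j-(b+\xi^{k_j})\delta_j\le\gamma_{j-1}\big(\xi\Phi(k_j,d)-b-\xi^{k_j}\big)\le\gamma_{j-1}\Phi(k_{j-1},d+1).$$

If step $j$ is inside, then $k_{j-1}=k_j+1$. The hired member has $r_{i_j,j-1}=\delta_j$, which is the largest factor in $\gamma_{j-1}$. The other factors do not increase, so $\gamma_j\le\gamma_{j-1}\le\delta_j$. Using $\Phi\ge0$ and Claim 3,

$$E_{j-1}=E_j-b\delta_j\le\gamma_{j-1}\big(\Phi(k_j,d)-b\big)\le\gamma_{j-1}\Phi(k_{j-1},d+1).$$

This proves (4). Finally, $E_0\le\gamma_0\,k\,y(I(b))=0$. ∎

**Corollary 1** *Under (L), the greedy algorithm satisfies $u(S_k)\ge0.745\,u_k$. For every $\epsilon\in(0,1)$, it satisfies $u(S_t)\ge(1-\epsilon)u_k$ whenever $t\ge k(1+\log\log(e/\epsilon))$.*

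**Proof** The solution of $I(b)=1$ has $1/(1+b)=0.745\ldots$ [Ker86, CFH+17]. For the second claim,

$$I(\epsilon)\le\int_0^\epsilon\frac{dw}\epsilon+\int_\epsilon^1\frac{dw}{w(1-\log w)}=1+\log\log(e/\epsilon),\tag{5}$$

and $1/(1+\epsilon)\ge1-\epsilon$. ∎

### 4.2 Profit

To maximize profit, the greedy algorithm follows the same order and stops when the next hire would not increase the profit. Let $p^{\mathcal G}$ be the resulting profit.

**Theorem 2** *Suppose that $u$ satisfies (L) and that $p^*,c^*>0$. For every convex cost function,*

$$\frac{p^{\mathcal G}}{p^*}\ge\max_{0\le s\le1}\frac{a\kappa(s)-s}{a-1}.\tag{6}$$

*For a linear cost function, the maximum may be taken over all $s\ge0$. In particular, in that case,*

$$\frac{p^{\mathcal G}}{p^*}\ge1-\frac{1+\log\log(ea)}{a-1}.\tag{7}$$

**Proof** The increments of $u(S_t)-c(t)$ are non-increasing. Hence the algorithm stops at a maximum of this sequence, which is also a maximum of its linear interpolation.

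Let $k$ be the size of the optimal team. The interpolated cost at $sk$ is at most $sc^*$ for $s\le1$, by convexity, and for every $s$ if the cost is linear. Theorem 1 therefore gives $p^{\mathcal G}\ge\kappa(s)u^*-sc^*$. Dividing by $p^*=(a-1)c^*$ proves (6) and its extension to all $s\ge0$.

For (7), take $s=I(1/a)$. Then $a\kappa(s)=a^2/(a+1)\ge a-1$, and (5) bounds $s$. ∎

The guarantee of [VY16] is the right-hand side of (6) with $1-e^{-s}$ in place of $\kappa(s)$. Since $I(b)<\log(1+1/b)$, we have $\kappa(s)>1-e^{-s}$ for all $s>0$. So (6) is strictly better for every $a>1$. At $a=2$, for example, the guarantee increases from about $0.31$ to at least $0.49$.

### 4.3 Top-$m$ Production Function

Condition (L) fails for top-$m$ production with $m\ge2$. Among individuals with the same constant performance, one colleague leaves a marginal utility unchanged, while $m$ colleagues reduce it to zero. The doubly logarithmic bound nevertheless holds for each fixed $m$.

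**Theorem 3** *There is an absolute constant $C$ such that, for top-$m$ production with independent performances and every $\epsilon\in(0,1)$, the greedy algorithm satisfies $u(S_t)\ge(1-\epsilon)u_k$ whenever*

$$t\ge Cmk\,(1+\log\log(e/\epsilon)).$$

The proof is in Appendix B. Taking $\epsilon=1/a$, as in the proof of (7), gives the last entry of Table 1.

## 5 Tightness of the Approximation Guarantees

The instances in this section use best-shot production, for which

$$u(h\mid A)=\int_0^\infty(1-F_h(x))\prod_{i\in A}F_i(x)\,dx,\qquad h\notin A.\tag{8}$$

### 5.1 Late Applicants

Suppose that applicants may join the pool between hires, and that the best available applicant is hired at each step. The resulting sequence is greedy against every team in the initial pool, so Theorem 1 applies.

This setting contains the i.i.d. stopping problem. Let the initial pool $B$ consist of $k$ independent copies of $X$. Put $V_0=0$ and $V_j=\mathbf E[\max\{V_{j-1},X\}]$. Just before step $j$, let an applicant with constant performance $V_j$ arrive. Hiring these applicants is greedy against $B$. The resulting utility $V_t$ is the optimal stopping value for $t$ samples of $X$.

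**Theorem 4** *For every $s>0$, there is a sequence of best-shot instances with late applicants, each with an initial pool $B$ of size $k$ and a greedy sequence of $t$ hires, such that $t/k\to s$ and $u(S_t)/u(B)\to\kappa(s)$.*

**Proof** Choose $b$ with $I(b)=s$. On $[0,s]$, let

$$Y(x)=y(s-x),\qquad G(x)=\exp\int_0^x\log Y(v)\,dv.$$

The integral is finite because $Y(v)\ge bv$. From $Y'=D(Y)$ we get $(GY)'=G(b+Y)$, and hence

$$G(s)=\int_0^sG(b+Y).\tag{9}$$

Let $t=\lfloor sk\rfloor$, $\delta_j=G((j-1)/k)$ for $j\le t+1$, and $V_j=\delta_1+\cdots+\delta_j$. Give $X$ the distribution function that equals

- $\delta_{j+1}/\delta_j$ on $[V_{j-1},V_j)$, for $j\le t$;
- $1-\eta$ on $[V_t,V_t+\delta_{t+1}/\eta)$;
- $1$ afterwards.

The ratios $\delta_{j+1}/\delta_j$ are increasing and less than one, so this is a distribution function for small $\eta>0$. Telescoping gives $\mathbf E[(X-V_{j-1})^+]=\delta_j$. Thus the $V_j$ are the values in the construction above.

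As $\eta\to0$,

$$u(B)\to\sum_{j=1}^t\delta_j\big(1-(\delta_{j+1}/\delta_j)^k\big)+k\delta_{t+1}.$$

The number $(\delta_{j+1}/\delta_j)^k$ lies between $Y((j-1)/k)$ and $Y(j/k)$. Letting $k\to\infty$ and using (9),

$$\frac{u(S_t)}k\to\int_0^sG,\qquad\frac{u(B)}k\to\int_0^sG(1-Y)+G(s)=(1+b)\int_0^sG.\qquad∎$$

### 5.2 A Fixed Pool of Applicants

The preceding construction does not work in a fixed pool, where the applicant with performance $V_t$ would be hired first. We prevent this by making the stronger applicants slightly less reliable.

**Theorem 5** *For all integers $k,t\ge2$, there is a best-shot instance with a fixed pool of $t+k$ individuals on which the first $t$ greedy choices are unique and $u(S_t)\le(1-\epsilon_{k,t})u_k$, where*

$$\log_2\frac1{\epsilon_{k,t}}=k\,(3k+\log_2t)\Big(\frac k{k-1}\Big)^t.$$

**Proof** Let $A=3k+\log_2t$. For $1\le j\le t$, put

$$\ell_j=A\Big(\frac k{k-1}\Big)^{t-j},\qquad\rho_j=2^{-\ell_j},$$

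and let $\rho_0=0$. Then

$$8\rho_{j-1}\le\rho_j\le\frac18,\qquad\sum_{l=j}^t\ell_l=k\ell_j-(k-1)A.\tag{10}$$

Starting from zero, lay out consecutive intervals $J_1,\ldots,J_{t+1}$ of lengths $w_1=1$ and $w_{j+1}=\rho_jw_j$. Note that $\sum_{l\ge j}w_l\le2w_j$. Let $W=w_1+\cdots+w_t$. The pool has two groups.

- Individual $j\in\{1,\ldots,t\}$ has performance zero with probability $4\rho_{j-1}$, and $w_1+\cdots+w_j$ otherwise.
- Each of the $k$ members of a team $B$ has distribution function $4\rho_j$ on $J_j$ for $j\le t$, $1/2$ on $J_{t+1}$, and $1$ afterwards.

We show by induction that the greedy algorithm hires $1,\ldots,t$ in this order. Let

$$Q_j=\int_{J_1\cup\cdots\cup J_j}\prod_{l<j}F_l(x)\,dx.$$

Then $Q_1=w_1$ and $Q_{j+1}=4\rho_{j-1}Q_j+w_{j+1}$. By (10) and induction, $w_j\le Q_j\le2w_j$ and $4\rho_{j-1}Q_j\le w_{j+1}$.

At step $j$, by (8), individual $j$ has marginal utility

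$$(1-4\rho_{j-1})Q_j\ge Q_j-w_{j+1}.$$

Every other unhired individual has distribution function at least $4\rho_j$ on $J_j$. Its marginal utility is therefore at most

$$Q_j-4w_{j+1}+\sum_{l>j}w_l\le Q_j-2w_{j+1}.$$

So individual $j$ is the unique greedy choice, and $u(S_t)\le W$.

For the team $B$, (10) gives, for every $j\le t$,

$$w_j(4\rho_j)^k=2^{2k-(k-1)A}\,w_{t+1}\le\frac{w_{t+1}}{4t}.$$

It follows that

$$u(B)=W-\sum_{j=1}^tw_j(4\rho_j)^k+(1-2^{-k})w_{t+1}\ge W+\frac{w_{t+1}}2.$$

Since $u_k\le2$, the relative shortfall is at least $w_{t+1}/4$. By (10), this is at least $2^{-k\ell_1}\ge\epsilon_{k,t}$. ∎

For a given production function, let $M(\epsilon)$ be the infimum of the numbers $M$ such that $\lceil Mk\rceil$ greedy hires attain $(1-\epsilon)u_k$ for every fixed pool and every $k$.

**Corollary 2** *For independent performances and a fixed pool, the following claims hold.*

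1. *For best-shot production, $M(\epsilon)=(1+o(1))\log\log(1/\epsilon)$ as $\epsilon\to0$.*
2. *For top-$m$ production with fixed $m$, $M(\epsilon)=\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$.*
3. *There is a sequence of best-shot instances with linear costs and $a\to\infty$ for which*
$$\frac{p^{\mathcal G}}{p^*}\le1-(1-o(1))\frac{\log\log a}{a-1}.$$

The proof is in Appendix C.

At $t=k$, the ratio for a fixed pool can be less than $0.84$. Take $k=3$ and five individuals. The first has constant performance $1$. The second has performance $0$ or $2$ with equal probabilities. The other three have $1-F(x)$ equal to $1/2$ on $[0,1)$, to $1/5$ on $[1,2)$, to $\eta$ on $[2,2+0.3/\eta)$, and to zero afterwards. With ties broken in this order, the greedy gains are $1$, $0.5$ and $0.4$. As $\eta\to0$, the utility of the last three individuals tends to $0.875+0.488+0.9=2.263$, and $1.9/2.263<0.84$.

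## 6 Conclusion

Under condition (L), greedy hiring satisfies the same guarantee as optimal stopping with i.i.d. samples. With independent performances, this raises the constant $1-1/e$ to $0.745$ for best-shot production, CES production, and total production with a log-convex derivative. It also replaces a logarithm by a double logarithm, both in the number of hires needed to approach a benchmark and in the loss of profit under linear costs. These double logarithms are asymptotically exact for best-shot production.

We have not determined the exact best-shot ratio at $t=k$ for a fixed pool, which lies between $0.745$ and $0.84$, or the optimal dependence on $m$ in Theorem 3.

## References

[BCDV22] J. Brustle, J. Correa, P. Dütting, and V. Verdugo. The competition complexity of dynamic pricing. In *Proc. of ACM EC*, 2022.

[BCS26] E. Balkanski, J. Chatzitheodorou, and F. Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

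[CC84] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3), 1984.

[CFH+17] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld. Posted price mechanisms for a random stream of customers. In *Proc. of ACM EC*, 2017.

[CHL+16] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *Proc. of NIPS*, 2016.

[FIMN13] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh. PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica*, 66(2), 2013.

[HK82] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2), 1982.

[Ker86] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19(1), 1986.

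[KR15] J. Kleinberg and M. Raghu. Team performance with test scores. In *Proc. of ACM EC*, 2015.

[Liu26] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[MNPR20] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. In *Proc. of NeurIPS*, 2020.

[NWF78] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1), 1978.

[Pra64] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32(1–2), 1964.

[PST20] S. Pokutta, M. Singh, and A. Torrico. On the unreasonable effectiveness of the greedy algorithm: Greedy adapts to sharpness. In *Proc. of ICML*, 2020.

[SS21] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proc. of ACM EC*, 2021.

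[SVY21] S. Sekar, M. Vojnović, and S.-Y. Yun. A test score-based approach to stochastic submodular optimization. *Management Science*, 67(2), 2021.

[VY16] M. Vojnović and S.-Y. Yun. On the team selection problem. Technical Report MSR-TR-2016-7, Microsoft Research, 2016.

## A Checking Condition (L) for Some Production Functions

**Best-shot** Let $Z$ be a random variable whose density is proportional to the integrand in (8). Then

$$\frac{u(h\mid A\cup R)}{u(h\mid A)}=\mathbf E\Big[\prod_{i\in R}F_i(Z)\Big]\ge\prod_{i\in R}\mathbf E[F_i(Z)].$$

The inequality is a repeated application of Chebyshev's association inequality, as the functions $F_i$ are non-negative and non-decreasing. The right-hand side is the product in (L).

**Success probability** The utility equals the best-shot utility of independent Bernoulli performances with means $\mathbf E[g(X_i)]$.

**Total production** For $x\ge0$, let

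$$\psi(x)=\mathbf E\int_0^{X_h}g'\Big(x+v+\sum_{i\in A}X_i\Big)\,dv.$$

By independence, $u(h\mid A\cup R)=\mathbf E[\psi(\sum_{i\in R}X_i)]$. By Hölder's inequality, mixtures of log-convex functions are log-convex. Thus $\log(\psi(x)/\psi(0))$ is convex and vanishes at zero, so it is superadditive:

$$\frac{\psi(\sum_{i\in R}x_i)}{\psi(0)}\ge\prod_{i\in R}\frac{\psi(x_i)}{\psi(0)}.$$

Taking expectations and using independence gives (L).

**CES** This is total production with performances $X_i^p$ and $g(x)=x^{1/p}$. The derivative of $g$ is log-convex for $p\ge1$. ∎

## B Proof of Theorem 3

We may assume $k\le n$. Let $B$ be an optimal team of size $k$, and suppose that $t\ge k$ and $u(S_t)<(1-\epsilon)u(B)$. We bound $t$ from above. Define $R_j$ and outside steps as in the proof of Theorem 1. All steps considered below are at most $t$.

Let $\Delta=\sum_{i\in R_t}u(i\mid S_t)$. Inequality (2) does not use (L). Together with the greedy choice, it gives

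$$\Delta>\epsilon\,u(B),\qquad\sum_{\text{outside }j}u(i_j\mid B\cup S_{j-1})\le\Delta,\qquad\delta_j\ge\frac\Delta k.\tag{11}$$

The sequence $Z_j=k\delta_j/\Delta$ is non-increasing, and $Z_k\le u(S_k)/\Delta\le1/\epsilon$.

**Claim** *If $Z_{j_0}>32m^2$, then within $O(mk)$ outside steps from $j_0$ we reach either step $t$ or a step $j$ with $Z_j\le4m\sqrt{Z_{j_0}}$.*

**Proof of the claim** Let $q_j(x)$ be the probability that fewer than $m$ members of $S_j$ have performance greater than $x$. Top-$m$ production is the integral over $x$ of the number of performances above $x$, capped at $m$. Hence

$$u(i\mid S_j)=\int_0^\infty(1-F_i)\,q_j,\qquad i\notin S_j.$$

For an outside step $j$, restricting to the event that no member of $R_{j-1}$ exceeds $x$ gives

$$u(i_j\mid B\cup S_{j-1})\ge\int_0^\infty(1-F_{i_j})\,q_{j-1}\prod_{i\in R_{j-1}}F_i.\tag{12}$$

Put $\ell=\frac12\log Z_{j_0}\ge1$ and $\beta=1-e^{-\ell/k}\ge1/(2k)$. Define

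$$\Omega_j=\Big\{x\ge0:\prod_{i\in R_j}F_i(x)<e^{-\ell}\Big\},\qquad Q_j=\int_{\Omega_j}q_j.$$

Both $\Omega_j$ and $Q_j$ are non-increasing in $j$. The sets $\{x\ge0:F_i(x)<e^{-\ell/k}\}$, for $i\in R_j$, are nested intervals that cover $\Omega_j$. So one of them contains $\Omega_j$, and the greedy choice gives

$$\delta_{j+1}\ge\beta Q_j.\tag{13}$$

Write

$$\delta_j=\int_{\Omega_{j-1}}(1-F_{i_j})\,q_{j-1}+\sigma_j,$$

where $\sigma_j\ge0$ is the integral over the complement of $\Omega_{j-1}$. By (11) and (12),

$$\sum_{\text{outside }j}\sigma_j\le e^\ell\Delta.\tag{14}$$

Consider a block of consecutive steps. Let $Q$ and $Q'$ be the values of $Q_j$ just before the block and at its end. Let $\sigma$ be the sum of $\sigma_j$ over its outside steps. At level $x$, the expected capped count can grow during the block by at most $m$ times the initial value of $q_j(x)$. Therefore

$$\sum_{\text{outside }j\text{ in the block}}\delta_j\le mQ+\sigma.\tag{15}$$

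We distinguish two cases.

*Case $\ell<2k$.* Here $\beta\ge\ell/(3k)$. For a block with $\lceil em/\beta\rceil$ outside steps, (13) and (15) give $Q'\le Q/e+\sigma$. We use $\lceil\ell\rceil$ such blocks.

*Case $\ell\ge2k$.* Take a block with $2m$ outside steps. If fewer than $m$ performances exceed $x$ at its end, then at least $m$ of its outside hires do not exceed $x$, and the count was below $m$ before each of them. Taking expectations and integrating, and then using (13), gives

$$mQ'\le\sum_j\int_{\Omega_{j-1}}F_{i_j}\,q_{j-1}=\sum_j(Q_{j-1}-\delta_j+\sigma_j)\le2me^{-\ell/k}Q+\sigma,$$

where the sums are over the outside steps of the block. Thus $Q'\le e^{-\ell/(2k)}Q+\sigma$. We use $2k$ such blocks.

In both cases, the blocks contain $O(mk)$ outside steps in total. Start them at step $j_0$. By (13), $Q_{j_0-1}\le2Z_{j_0}\Delta$. By (14), the value of $Q_j$ after the last block is at most

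$$2e^{-\ell}Z_{j_0}\Delta+e^\ell\Delta=3\sqrt{Z_{j_0}}\,\Delta.$$

By (14) and (15), the next $k$ outside steps gain at most $4m\sqrt{Z_{j_0}}\,\Delta$ in total. The last of them therefore has $Z_j\le4m\sqrt{Z_{j_0}}$. This proves the claim.

Each application of the claim at least halves $\log(Z_j/(16m^2))$. There are at most $k$ inside steps overall. So within $O(mk(1+\log\log(e/\epsilon)))$ steps, we reach either step $t$ or a step $j$ with $Z_j\le32m^2$.

In the second case, $u(B)-u(S_j)\le k\delta_j\le32m^2\Delta$. Every greedy step removes at least a fraction $1/k$ of the shortfall. After $\lceil k\log(32m^2)\rceil$ more steps, the shortfall is therefore at most $\Delta$. By (11), another $k$ steps would remove it entirely. Since the shortfall is positive at step $t$, that step must come earlier. In both cases,

$$t=O\big(mk(1+\log\log(e/\epsilon))\big).\qquad∎$$

## C Proof of Corollary 2

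**Proof of Claim 1** The upper bound is Corollary 1. For the lower bound, put

$$L=\log\log(1/\epsilon),\qquad k=\lceil L\rceil,\qquad t=\lfloor(k-1)(L-3\log L)\rfloor.$$

In Theorem 5,

$$\log\log(1/\epsilon_{k,t})\le\frac t{k-1}+2\log L+O(1)\le L-\log L+O(1).$$

Hence $\epsilon_{k,t}=\epsilon^{o(1)}$, which exceeds $\epsilon$ when $\epsilon$ is small. It follows that $M(\epsilon)\ge t/k=(1-o(1))L$.

**Proof of Claim 2** The upper bound is Theorem 3. For the lower bound, add $m-1$ individuals with constant performance $3$ to the preceding instance. All other performances are at most $2$, so the added individuals are hired first. After that, top-$m$ marginal utilities equal the best-shot marginal utilities of the original instance.

After $t+m-1$ hires, the relative shortfall against $u_{k+m-1}$ is at least $\epsilon_{k,t}/(3m)$, which exceeds $\epsilon$ when $\epsilon$ is small. Thus $M(\epsilon)\ge t/(k+m-1)=(1-o(1))L$.

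**Proof of Claim 3** Use the instance of Theorem 5 with $t=k^2$ and a cost of $\omega=w_t/2$ per hire. Each of the first $t$ greedy gains is at least $w_j-w_{j+1}>\omega$, so at least $t$ individuals are hired. Every team has utility at most $W+w_{t+1}<W+\omega$. Hence

$$p^{\mathcal G}\le W-(t-1)\omega,\qquad p^*\ge p(B)\ge W-k\omega>0.$$

These bounds on utility and on $p^*$ also show that an optimal team has between $1$ and $k$ members. Thus $\omega\le c^*\le k\omega$, and

$$p^*-p^{\mathcal G}\ge(k^2-k-1)\omega\ge(k-2)c^*=\frac{k-2}{a-1}\,p^*.$$

Finally, $1/(k\omega)-1\le a\le2/\omega$. As $k\to\infty$, this gives $a\to\infty$ and $\log\log a\le k+O(\log k)$, which proves the claim. ∎
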